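# Inexact Newton–Kantorovich Methods with Memory: Sharp Conditions and the Optimal Linear Rate for Strongly Regular Variational Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Newton–Kantorovich type methods for the variational inequality $\varphi(x)+N_C(x)\ni0$. For some matrix $A$, we assume that near the starting point $A+N_C$ has a single-valued inverse with Lipschitz constant $\kappa$, that $\varphi-A$ has Lipschitz constant $\delta$, and that the iteration matrices lie within distance $\mu$ of $A$. The convergence theorem of Dontchev, Huang, Kolmanovsky and Nicotra requires $\kappa(\delta+2\mu)<1$. We show that $\kappa\delta<1$ and $\kappa\mu<1$ suffice once a correction built from past linearization errors is added to each subproblem. For small enough tolerances and a long enough start-up phase, every inexact sequence in a ball around the starting point converges, under a sharp bound on the initial residual. The linear rate, valid when the tolerance function vanishes at the solution, is given by the conformal map of a Cartesian oval. It is strictly smaller than the earlier rate. In large dimension it cannot be improved by any deterministic method that uses only function values and products and solves with the iteration matrix.**

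## I. Introduction

In nonlinear model predictive control, each sampling instant calls for the solution of an optimality system of the form

$$\varphi(x)+N_C(x)\ni0, \tag{1}$$

where $\varphi:\mathbb R^n\to\mathbb R^n$ is continuous and $N_C$ is the normal cone mapping of a closed convex set $C$. Time is short, so Jacobians are reused or approximated and subproblems are stopped early. Dontchev, Huang, Kolmanovsky and Nicotra [1], building on Kantorovich [2], Bartle [3] and Dembo, Eisenstat and Steihaug [4], described these practices by the iteration

$$\varphi(x^k)+(A+B^k)(x^{k+1}-x^k)+N_C(x^{k+1})\ni r^k,\qquad \|r^k\|\le\zeta^k\sigma(x^k). \tag{2}$$

Here $\zeta^k\searrow0$, and $\sigma\ge0$ has Lipschitz constant $l$. They assume that $(A+N_C)^{-1}$ is single-valued and $\kappa$-Lipschitz on $\mathbb R^n$, that $\|B^k\|\le\mu$, and that

$$\|\varphi(x^{k+1})-\varphi(x^k)-A(x^{k+1}-x^k)\|\le\delta\|x^{k+1}-x^k\|. \tag{3}$$

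Throughout, $\kappa,\delta,\mu$ are positive and

$$\alpha=\kappa\delta,\qquad \beta=\kappa\mu,\qquad t=\frac{\alpha+\beta}{1-\beta}.$$

The main theorem of [1] gives r-linear convergence with rate $t+\kappa\zeta^0l/(1-\beta)$, provided that this number is less than one and the initial residual is small. Even for exact steps it therefore requires $\alpha+2\beta<1$.

The same restriction comes out of the Kantorovich-type theorem of Cibulka et al. [5], which needs only local metric regularity. In the present setting the linearizations have regularity constant $\kappa/(1-\beta)$ and error constant $\delta+\mu$, and the product is $t$. Other semilocal results treat smooth functions by majorants [6], [7], or the semismooth\* Newton method [8]. They also rest on the progress made in a single step. For (2) itself, no analysis can do better: with $C=\mathbb R$, $A=1/\kappa$, $B^k=-\mu$ and $\varphi(x)=(1/\kappa+\delta)x$, the exact iteration is $x^{k+1}=-tx^k$.

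We remove this restriction by changing only the constant term of the subproblem. If $\varphi-A$ is $\delta$-Lipschitz on a ball around $x^0$, Theorem 1 improves the theorem of [1] as follows.

- The condition $\alpha+2\beta<1$ becomes $\max\{\alpha,\beta\}<1$.
- The rate $t$ becomes a number $\rho<\min\{1,\alpha+\beta\}$, which is optimal in the oracle model of Theorem 2.
- Regularity is needed only locally. For small tolerances and a long start-up phase, the initial residual need only be less than $(1-\alpha)a/\kappa$, where $a$ is the radius of the ball. This bound is sharp.
- All admissible errors $r^k$ are covered.

When only (3) is assumed, Theorem 3 shows that the exact threshold is $\alpha^2+\beta^2<1$.

Several of our tools come from earlier work. Taking the weights of an iteration from a conformal map is the idea behind Euler semi-iterative methods for linear systems [9], [10]. It was carried over to differentiable equations, locally around a solution, in [11]; see [12] for a related design based on gain margins. Our proof uses a frequency-domain multiplier, in the tradition of Zames and Falb [13] and of its applications to algorithms [14], [15]. The lower bound combines a Bernstein–Walsh type estimate with the resisting oracle of Nemirovski and Yudin [16]. Aiming a Newton step at a fraction of the residual is the damping used by Ralph [17].

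What is new, to our knowledge, is that the optimal rate for *linear equations with a fixed matrix* is attained exactly for *nonsmooth variational inequalities with arbitrarily varying matrices*. By contrast, variable preconditioning can destroy the acceleration of the conjugate gradient method [18]; see also [19] for flexible GMRES. The reason no loss occurs here is a positivity property of the conformal map, proved in Lemma 1.

Section II presents the method and the theorems. Section III specializes them to optimal control, and Section IV evaluates the rate and gives an example. The proofs are in the Appendix.

Norms are Euclidean for vectors and induced for matrices. The closed ball with center $x$ and radius $a$ is $\mathbb B_a(x)$, with $\mathbb B_\infty(x)=\mathbb R^n$. The open unit disc in $\mathbb C$ is $\mathbb D$.

## II. An inexact Newton–Kantorovich method with memory for variational inequalities

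We replace (2) by

$$\varphi(x^k)+(A+B^k)(x^{k+1}-x^k)+N_C(x^{k+1})\ni h^k+r^k,\qquad\|r^k\|\le\zeta^k\sigma(x^k). \tag{4}$$

The iteration starts from $x^0\in C$ and a residual $z^0\in\varphi(x^0)+N_C(x^0)$. Step $k$ produces a linearization error and a new residual,

$$\gamma^k=\varphi(x^{k+1})-\varphi(x^k)-(A+B^k)(x^{k+1}-x^k),\qquad z^{k+1}=h^k+\gamma^k+r^k. \tag{5}$$

By (4), $z^{k+1}\in\varphi(x^{k+1})+N_C(x^{k+1})$.

To define the correction $h^k$, let $\alpha,\beta\in(0,1)$ and consider the interior of a Cartesian oval,

$$\Omega=\{\xi\in\mathbb C:\ \alpha|\xi|+\beta|1-\xi|<1\}.$$

This bounded convex domain is symmetric about the real axis and contains $[0,1]$. Let $\psi:\mathbb D\to\Omega$ be the conformal bijection with $\psi(0)=0$ and $\psi'(0)>0$. Define $\rho\in(0,1)$ and the numbers $p_j$, $q_j$ by

$$\psi(\rho)=1,\qquad \psi(\rho s)=\sum_{j\ge1}p_js^j,\qquad q_j=1-\sum_{i=1}^jp_i\quad(j\ge0). \tag{6}$$

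The Appendix shows that $p_j>0$, so $q_j$ decreases from $q_0=1$ to zero. Choose an integer $m\ge1$, the length of a start-up phase, and set

$$h^k=\theta_{k+1}z^0+\sum_{j=1}^kq_j\gamma^{k-j},\qquad \theta_k=\max\{0,\,1-k/m\}. \tag{7}$$

As in (2), each step takes one evaluation of $\varphi$ and one subproblem. The method uses $\alpha$, $\beta$ and the matrices $A+B^k$, but $A$ itself need not be known. In the limiting case $\beta=0$ we have $\psi(w)=w/\alpha$ and $q_j=0$ for $j\ge1$, so $m=1$ gives back (2).

Put

$$\Lambda=\frac{2\rho(1+\beta)}{\alpha(1-\alpha)(1-\rho)p_1^2},\qquad y^0=z^0-\varphi(x^0)+Ax^0.$$

**Theorem 1.** *Let $\alpha<1$, $\beta<1$, $\zeta^k\searrow0$ and $a\in(0,\infty]$. Assume that:*

*(a) for some set $U\supset\mathbb B_a(x^0)$, the mapping $y\mapsto(A+N_C)^{-1}(y)\cap U$ is single-valued and $\kappa$-Lipschitz on $\mathbb B_{3a/\kappa}(y^0)$;*

*(b) $\|B^k\|\le\mu$ for all $k$, and on $C\cap\mathbb B_a(x^0)$ the functions $\varphi-A$ and $\sigma$ have Lipschitz constants $\delta$ and $l$;*

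*(c) either $a=\infty$, or*

$$\frac{\|z^0\|}{1-\alpha}+\frac{\Lambda}{1-\rho}\left(\frac{\|z^0\|}{m}+2\zeta^0\big(\sigma(x^0)+la\big)\right)\le\frac a\kappa. \tag{8}$$

*Then (1) has exactly one solution $\bar x$ in $\mathbb B_a(x^0)$. At each step of (4), (7), and for each admissible $r^k$, there is exactly one next iterate in $\mathbb B_a(x^0)$. Every sequence obtained in this way converges to $\bar x$, and*

$$\|x^k-\bar x\|\le\kappa\Lambda\Big(\rho^{k-m}\|z^0\|+2\sum_{j<k}\rho^{k-1-j}\|r^j\|\Big)\qquad\text{for }k\ge m. \tag{9}$$

*If $\sigma(\bar x)=0$, then $\limsup_k\|x^k-\bar x\|^{1/k}\le\rho$. If in addition $\sum_k\zeta^k<\infty$, then $\|x^k-\bar x\|=O(\rho^k)$.*

Assumption (a) is Robinson's strong regularity [20] at the starting point. It holds with $U=\mathbb R^n$ under the global assumption of [1]. For $a=\infty$ there is no restriction on the size of $z^0$ or $\zeta^0$, and one may take $m=1$.

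For finite $a$, condition (8) holds for large $m$ and small $\zeta^0$ whenever

$$\kappa\|z^0\|<(1-\alpha)a. \tag{10}$$

For exact steps, the corresponding condition of [1] is $\kappa\|z^0\|<(1-\alpha-2\beta)ta$, once the factor $\kappa/(1-\beta)$ needed to estimate the first step is included.

None of the three thresholds can be raised, even for $C=\mathbb R$, $A=1/\kappa$ and $x^0=0$:

- If $\alpha\ge1$, then $\varphi$ may be a nonzero constant.
- If $\beta\ge1$, then all the matrices $A+B^k$ may vanish.
- The zero of $\varphi(x)=z^0+(1-\alpha)x/\kappa$ lies outside the ball when $\kappa|z^0|>(1-\alpha)a$.

The sum in (9) cannot be omitted. For $C=\mathbb R$, $\varphi(x)=x$, $A=1$, $B^k=0$, $\sigma\equiv1$ and $m=1$, both (2) and (4) reduce to $|x^{k+1}|\le\zeta^k$. Inexact sequences are thus not unique and need not converge linearly. The proof in [1] selects one particular sequence of errors, and its conclusion should be read as concerning that sequence.

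The next theorem shows that $\rho$ is the best possible rate, already for affine equations and a constant iteration matrix $M=A+B$.

**Theorem 2.** *Let $\alpha,\beta\in(0,1)$, let $k,k'$ be natural numbers, and let $n$ be large enough in terms of $k,k'$. Consider a deterministic procedure in $\mathbb R^n$ that returns a point $\hat x$ and learns about the problem only through at most $k$ evaluations of $\varphi$ and at most $k'$ products of $M$ or $M^{-1}$ with vectors.*

*Then there exist an orthogonal matrix $A$, a matrix $M$ with $\|M-A\|\le\beta$, and an affine function $\varphi$ with $\varphi-A$ $\alpha$-Lipschitz, such that the zero $\bar x$ of $\varphi$ satisfies*

$$\|\bar x\|=1\qquad\text{and}\qquad\|\hat x-\bar x\|\ge\rho^k.$$

These problems satisfy the assumptions of Theorem 1 with $C=\mathbb R^n$, $\kappa=1$, $a=\infty$, $x^0=0$ and $\sigma=0$. The exact method (4), (7) is a procedure of the stated kind, so (9) matches the lower bound up to a factor independent of $k$ and $n$. The bound also applies to adaptive schemes such as Anderson acceleration and preconditioned GMRES. The procedure is not given $A$: if $A$ can be used in the subproblems, the relevant case is $B^k=0$.

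Theorem 1 assumes the Lipschitz inequality on a ball, whereas (3) concerns consecutive iterates only. The following result determines what can be achieved under (3) alone. For $\alpha,\beta\in(0,1)$ put

$$\tau=\begin{cases}\alpha\sqrt{1-\beta^2}+\beta\sqrt{1-\alpha^2}&\text{if }\alpha^2+\beta^2<1,\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 3.** *(i) Let $(A+N_C)^{-1}$ be single-valued and $\kappa$-Lipschitz on $\mathbb R^n$, let $\|B^k\|\le\mu$, and let $\alpha^2+\beta^2<1$. Then $\tau<1$ and $q:=\beta\tau/\sqrt{1-\alpha^2}<1$. If a sequence generated by (4) with $h^k=qz^k$ satisfies (3), then*

$$\|z^{k+1}\|\le\tau\|z^k\|+\frac{1+\tau}{1-q}\|r^k\|. \tag{11}$$

*If $\sum_k\|r^k\|<\infty$, the sequence converges to a solution $\bar x$ of (1). For exact steps,*

$$\|x^k-\bar x\|\le\frac{\kappa(1-q)\|z^0\|}{(1-\beta)(1-\tau)}\,\tau^k.$$

*(ii) Let $\alpha,\beta\in(0,1)$, $C=\mathbb R^4$, $A=I$ and $\kappa=1$. Consider any rule that determines $h^k$ from $x^j,\varphi(x^j)$ $(j\le k)$ and $B^j$ $(j<k)$. For every $\bar k$ there exist a smooth $\varphi$ and matrices with $\|B^k\|\le\mu$ such that, for all $k<\bar k$, the exact iterates of (4) satisfy (3) and $\|z^{k+1}\|\ge\tau\|z^k\|>0$.*

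Thus (3) cannot replace the Lipschitz assumption in Theorem 1. Applying Theorem 2 to the method in (i) and letting $k\to\infty$ gives $\rho\le\tau<\alpha+\beta$ when $\alpha^2+\beta^2<1$. Otherwise $\alpha+\beta>1$. In all cases, therefore,

$$\rho<\alpha+\beta<t.$$

## III. The method with memory for optimal control problems

Consider the problem of minimizing $\sum_{i=0}^{N-1}\ell(\mathsf x_i,\mathsf u_i)+\Phi(\mathsf x_N)$ subject to $\mathsf x_{i+1}=f(\mathsf x_i,\mathsf u_i)$ and $\mathsf u_i\in U_i$. The initial state $\mathsf x_0$ is given, the data are twice continuously differentiable, and the sets $U_i$ are closed and convex. Collect the states, controls and costates in one vector $x$, and let $L$ be the Lagrangian. The first-order conditions are (1) with $\varphi=\nabla L$, where $C$ restricts the controls to the sets $U_i$ and leaves the other variables free.

With $A+B^k=\nabla^2L(\hat x^k)$, the inclusion (4) is the optimality system of a linear-quadratic control problem. The correction $h^k$ only shifts the linear terms of its cost and the constant terms of its dynamics. The same subproblem solver can therefore be used with and without memory.

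**Corollary 1.** *Suppose that $\|\nabla^2L(x)-A\|\le\delta$ on $\mathbb B_a(x^0)$, where $\kappa\delta<1$, and that $\sigma$ is $l$-Lipschitz there. Let (a) and (c) of Theorem 1 hold with $\beta=\alpha$. Then the conclusions of Theorem 1 hold for $A+B^k=\nabla^2L(\hat x^k)$, for any choice of points $\hat x^k\in\mathbb B_a(x^0)$.*

Indeed, the mean value theorem gives (b) with $\mu=\delta$. The corollary covers sequential quadratic programming, where $\hat x^k=x^k$, and any schedule for refreshing or reusing derivatives within the ball. With the same constants, the theorem of [1] requires $\kappa\delta<1/3$.

## IV. Case studies

### A. The rate and the weights

The quantities in (6) can be computed from two quadratures and a recursion. The link between Cartesian ovals and elliptic integrals is classical, and we prove the form we need. Put

$$R(\xi)=1-\alpha^2\xi-\beta^2(1-\xi).$$

Let $I_1$ and $I_2$ be the integrals of $|\xi(1-\xi)R(\xi)|^{-1/2}$ over $[0,1]$ and over $[1,(1+\beta)/(\alpha+\beta)]$. Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus.

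**Proposition 1.** *The rate and the first weight satisfy*

$$\frac{K(\sqrt{1-\rho^2})}{K(\rho)}=\frac{2I_2}{I_1},\qquad p_1=(1-\beta^2)\left(\frac{I_1}{2K(\rho)}\right)^2.$$

*The remaining coefficients of $P(s)=\sum_jp_js^j$ are determined recursively by*

$$s(1-s)(1-\rho^2s)P'(s)^2=\frac{p_1}{1-\beta^2}\,P(s)\big(1-P(s)\big)R(P(s)). \tag{12}$$

For $\alpha=\beta$ the oval is an ellipse and $I_2/I_1=\pi^{-1}\operatorname{arccosh}(1/\alpha)$. Jacobi's formula for the modulus in terms of the nome then gives

$$\rho=4\sqrt\eta\left(\frac{1+\eta^2+\eta^6+\eta^{12}+\cdots}{1+2\eta+2\eta^4+2\eta^9+\cdots}\right)^2,\qquad \eta=\frac{1-\sqrt{1-\alpha^2}}{1+\sqrt{1-\alpha^2}}.$$

The table compares the three rates. An entry of at least one means that convergence is not guaranteed.

| $\alpha=\beta$ | $t$, from [1] | $\tau$, Theorem 3 | $\rho$, Theorem 1 |
|---|---|---|---|
| 0.28 | 0.778 | 0.538 | 0.528 |
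| 1/3 | 1 | 0.629 | 0.613 |
| 0.6 | 3 | 0.960 | 0.914 |
| 0.8 | 8 | 1 | 0.994 |

### B. An equation with saturation

Let $C=\mathbb R$, $A=1$ and $\varphi(x)=(1-\alpha)x+2\alpha\operatorname{sat}(x)$, where $\operatorname{sat}$ is the projection onto $[-1,1]$. The slopes of $\varphi$ are $1\pm\alpha$, so Newton's method is (2) with $\beta=\alpha$ and $\sigma=0$. If $\alpha>1/3$ and $|x^0|>1$, it cycles between the points $\pm2\alpha/(1-\alpha)$. By Theorem 1 with $a=\infty$, the same method with the correction (7) converges from every starting point, for every $\alpha\in(0,1)$.

## V. Concluding remarks

Three convergence regions emerge. The iteration without correction requires $\alpha+2\beta<1$. With the best correction under (3), the region is $\alpha^2+\beta^2<1$. With memory and a Lipschitz bound on a ball, it is the whole square $\max\{\alpha,\beta\}<1$, and the optimal rate is $\rho$.

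The method (7) stores all past linearization errors and needs bounds on $\alpha$ and $\beta$. It is designed for the worst case, and we do not claim superlinear convergence on smooth problems. The constant $\Lambda$ has not been optimized, so the values of $m$ and $\zeta^0$ required by (8) may be conservative.

## Appendix

### Proof of Theorem 1

The proof uses three lemmas. The function $\alpha|\xi|+\beta|1-\xi|$ is real analytic near $\partial\Omega$, and by convexity its gradient does not vanish there. Hence $\partial\Omega$ is an analytic Jordan curve. By the reflection principle, $\psi$ extends univalently to a disc of radius greater than one. By symmetry, $\psi$ has real Taylor coefficients, increases on $[-1,1]$, and maps the upper half of $\mathbb D$ onto the upper half of $\Omega$. In particular,

$$\psi(1)=\frac{1+\beta}{\alpha+\beta},\qquad\psi(1)-1=\frac{1-\alpha}{\alpha+\beta}. \tag{13}$$

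**Lemma 1.** *The following statements hold for Fourier coefficients on the unit circle.*

*(i) There is a positive integrable function $\nu$ on $(0,\rho)$ such that, for every integer $j$, the $j$th coefficient of $|\psi|/|1-\psi|$ equals $\int_0^\rho s^{|j|}\nu(s)\,ds$.*

*(ii) For $j\ge1$, the $j$th coefficients of $\log|\psi|$ and of $-\log|1-\psi|$ are positive.*

*Proof.* We continue the three functions analytically into the disc slit along $[0,\rho]$.

On $\overline\Omega$ we have $\alpha^2|\xi|+\beta^2|1-\xi|<1$. Therefore $R(\xi)$, $1-\alpha^2\xi$ and $1-\beta^2(1-\xi)$ have positive real parts there. With principal square roots,

$$W(\xi)=\xi\sqrt{1-1/\xi}\,\sqrt{R(\xi)}$$

is holomorphic in a neighborhood of $\overline\Omega\setminus[0,1]$, and $W^2=\xi(\xi-1)R$.

For $\xi\in\partial\Omega$ write $d_0=|\xi|$ and $d_1=|1-\xi|$. We claim that

$$W(\xi)=\alpha\xi d_1-\beta(1-\xi)d_0\qquad(\xi\in\partial\Omega). \tag{14}$$

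Denote the right side by $\widetilde W$. Expanding the squares gives

$$\xi(1-\xi)(\alpha d_0+\beta d_1)^2+\widetilde W^2=(1-R)\big((1-\xi)d_0^2+\xi d_1^2\big)=(1-R)\,\xi(1-\xi).$$

Since $\alpha d_0+\beta d_1=1$, we get $\widetilde W^2=W^2$. Both functions are continuous and nonzero on the connected set $\partial\Omega$, and both are positive at $\psi(1)$. This proves (14).

Now define

$$f_0(\xi)=\frac{\alpha+\beta W(\xi)/\xi}{1-\beta^2(1-\xi)},\qquad f_1(\xi)=\frac{\beta+\alpha W(\xi)/(\xi-1)}{1-\alpha^2\xi}.$$

On $\partial\Omega$, formula (14) gives

$$\begin{aligned}d_0\big(\alpha+\beta W/\xi\big)&=(1-\beta d_1)(1+\beta d_1)-\beta^2(1-\xi)\bar\xi=1-\beta^2(1-\xi),\\ d_1\big(\beta+\alpha W/(\xi-1)\big)&=(1-\alpha d_0)(1+\alpha d_0)-\alpha^2\xi(1-\bar\xi)=1-\alpha^2\xi.\end{aligned}$$

Hence $f_0=1/d_0$ and $f_1=1/d_1$ on $\partial\Omega$.

The functions $W/\xi=\sqrt{1-1/\xi}\sqrt R$ and $W/(\xi-1)=\sqrt R/\sqrt{1-1/\xi}$ have arguments in $(-3\pi/4,3\pi/4)$. So the numerators and denominators of $f_0$ and $f_1$ avoid $(-\infty,0]$. Define $\log f_0$ and $\log f_1$ as differences of principal logarithms. They are holomorphic off $[0,1]$. They are real at $\psi(1)$, and therefore real on all of $\partial\Omega$ by continuity.

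Let $f$ be one of

$$(f_1-\beta)/\alpha,\qquad-\log f_0,\qquad\log f_1.$$

On the unit circle, $f\circ\psi$ equals $|\psi|/|1-\psi|$, $\log|\psi|$ and $-\log|1-\psi|$, respectively. For $0<\xi<1$ we have $W(\xi+i0)=i\sqrt{\xi(1-\xi)R(\xi)}$. Consequently $\operatorname{Im}f(\xi+i0)<0$ in all three cases. The boundary values from below are the complex conjugates.

Take $j\ge0$ in the first case and $j\ge1$ in the others. Then $w^{j-1}f(\psi(w))$ is $O(|w|^{-1/2})$ at $0$ and $O(|w-\rho|^{-1/2})$ at $\rho$. For $j=0$ this uses $f_1(\xi)-\beta=O(|\xi|^{1/2})$. We may therefore shrink the unit circle onto the slit:

$$\frac1{2\pi i}\oint_{|w|=1}w^{j-1}f(\psi(w))\,dw=-\frac1\pi\int_0^\rho s^{j-1}\operatorname{Im}f(\psi(s)+i0)\,ds.$$

The boundary function is even in the angle, so the left side is its Fourier coefficient of index $\pm j$. This proves (ii). In the first case it proves (i), with $\nu(s)=-\operatorname{Im}f(\psi(s)+i0)/(\pi s)$. ∎

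Introduce

$$H(w)=\left(\frac{\rho-w}{(1-\rho w)(1-\psi(w))}\right)^{1/2},\qquad\Psi(w)=\left(\frac{\psi(w)}w\right)^{1/2},\qquad F=H\Psi,$$

with the roots positive at $0$. These functions are holomorphic and zero-free in a disc of radius greater than one. On the unit circle,

$$|H|^2=\frac1{|1-\psi|},\qquad|F|^2=\frac{|\psi|}{|1-\psi|},\qquad\alpha|F|^2+\beta=|H|^2. \tag{15}$$

By Lemma 1(ii), the Taylor coefficients of $\log H$ and $\log\Psi$ of positive index are positive. Exponentiating shows that $H$, $\Psi$ and $F$ have positive coefficients. In particular $p_j>0$. Since $\sum_jp_j=\psi(\rho)=1$, also $q_j>0$.

Write $[f]$ for the sum of the absolute values of the Taylor coefficients of $f$. If $f=\exp\sum_jc_jw^j$ with $c_0$ real and $c_j\ge0$ for $j\ge1$, then $[f]=f(1)$ and $[1/f]\le f(1)/f(0)^2$. We have $F(0)^2=p_1$, $\Psi(0)^2=p_1/\rho$ and, by (13), $F(1)^2=(1+\beta)/(1-\alpha)$. Hence

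$$\frac2\alpha\,[1/F]\,[1/\Psi]\,[H]\le\frac{2F(1)^2}{\alpha F(0)^2\Psi(0)^2}=(1-\rho)\Lambda. \tag{16}$$

For a formal power series $X$ with coefficients $(X)_j\in\mathbb R^n$, put $|X|_k^2=\sum_{j=0}^k\|(X)_j\|^2$. We allow $k=\infty$ and set $|X|_{-1}=0$. To a sequence $v_j$ we associate the series $\mathbf v=\sum_j\rho^{-j}v_jw^j$, and likewise for other letters.

The next lemma says that a Lipschitz bound survives multiplication by $F$.

**Lemma 2.** *Let $G:\mathbb R^n\to\mathbb R^n$ be $\alpha$-Lipschitz. For a sequence $y^j$ put $v_j=y^{j+1}-y^j$ and $u_j=G(y^{j+1})-G(y^j)$. Then $|F\mathbf u|_k\le\alpha|F\mathbf v|_k$ for every integer $k\ge0$.*

*Proof.* Both sides depend only on $y^0,\dots,y^{k+1}$. Redefine the later points so that $\mathbf v$ equals $1/F$ times the truncation of $F\mathbf v$ at degree $k$. This leaves $v_0,\dots,v_k$ unchanged. Now $\mathbf v$, and hence $\mathbf u$, has absolutely summable coefficients, and $|F\mathbf v|_\infty=|F\mathbf v|_k$. It suffices to prove $|F\mathbf u|_\infty\le\alpha|F\mathbf v|_\infty$.

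By Parseval's identity, (15) and Lemma 1(i),

$$|F\mathbf v|_\infty^2=\int_0^\rho\sum_{i,j\ge0}s^{|i-j|}\rho^{-i-j}\langle v_i,v_j\rangle\,\nu(s)\,ds.$$

Fix $s\in(0,\rho)$. For $i\le j$ the coefficient in the sum is $(s\rho)^{-i}(s/\rho)^j$. The first factor increases with $i$, and the second decreases to zero with $j$. So there are positive numbers $c_\ell$ and $c'_\ell$ with

$$(s\rho)^{-i}=\sum_{\ell=0}^ic_\ell,\qquad(s/\rho)^j=\sum_{\ell'\ge j}c'_{\ell'}.$$

Rearranging the absolutely convergent sum gives

$$\sum_{i,j\ge0}s^{|i-j|}\rho^{-i-j}\langle v_i,v_j\rangle=\sum_{\ell\le\ell'}c_\ell c'_{\ell'}\|v_\ell+\dots+v_{\ell'}\|^2=\sum_{\ell\le\ell'}c_\ell c'_{\ell'}\|y^{\ell'+1}-y^\ell\|^2.$$

The same identities hold for $\mathbf u$, with $G(y^j)$ in place of $y^j$. Apply the Lipschitz inequality term by term and integrate. ∎

**Lemma 3.** *In the setting of Lemma 2, suppose that vectors $b_j,e_j$ satisfy, for $0\le j\le k$,*

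$$\|b_j\|\le\beta\|v_j\|,\qquad v_j=e_j-b_j-\sum_{i=1}^jp_i(u_{j-i}-b_{j-i}). \tag{17}$$

*Then $\|v_k\|\le(1-\rho)\Lambda\sum_{j=0}^k\rho^{k-j}\|e_j\|$.*

*Proof.* Let $\chi_1,\chi_2$ be holomorphic near $\overline{\mathbb D}$, with real coefficients and $|\chi_1|^2+|\chi_2|^2=1$ on the unit circle. Then, for all series $X,Y$,

$$|\chi_1X+\chi_2Y|_j^2\le|X|_j^2+|Y|_j^2,\qquad|\chi_1X|_j^2+|\chi_2X|_j^2\le|X|_j^2. \tag{18}$$

To see this, truncate $X$ and $Y$ at degree $j$, which changes neither side. Then bound $|\cdot|_j$ by $|\cdot|_\infty$ on the left, and use Parseval's identity and the Cauchy–Schwarz inequality on the circle.

Since $\psi(w)=\sum_ip_i\rho^{-i}w^i$, the recursion (17) says that $\mathbf e-\mathbf v=\psi\mathbf u+(1-\psi)\mathbf b$ up to degree $k$. Multiplying by $H$ and using $\psi=wF^2/H^2$ gives

$$H(\mathbf e-\mathbf v)=\frac{\sqrt\alpha F}H\cdot\frac{wF\mathbf u}{\sqrt\alpha}+\sqrt\beta H(1-\psi)\cdot\frac{\mathbf b}{\sqrt\beta}.$$

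On the circle, the two scalar factors have squared moduli $\alpha|\psi|$ and $\beta|1-\psi|$, whose sum is one. For $j\le k$, the first inequality in (18) and Lemma 2 therefore give

$$|H\mathbf v-H\mathbf e|_j^2\le\frac1\alpha|F\mathbf u|_{j-1}^2+\frac1\beta|\mathbf b|_j^2\le\alpha|F\mathbf v|_{j-1}^2+\beta|\mathbf v|_j^2.$$

The second inequality in (18), with $\chi_1=\sqrt\alpha F/H$, $\chi_2=\sqrt\beta/H$ and $X=H\mathbf v$, gives

$$\alpha|F\mathbf v|_j^2+\beta|\mathbf v|_j^2\le|H\mathbf v|_j^2.$$

Combining the two,

$$\alpha\|(F\mathbf v)_j\|^2\le|H\mathbf v|_j^2-|H\mathbf v-H\mathbf e|_j^2\le2\sum_{i=0}^j\|(H\mathbf v)_i\|\,\|(H\mathbf e)_i\|.$$

Let $\Gamma=\max_{j\le k}\|(F\mathbf v)_j\|$ and $E=\sum_{j\le k}\rho^{-j}\|e_j\|$. Since $H\mathbf v=F\mathbf v/\Psi$, the last display implies $\alpha\Gamma^2\le2[1/\Psi]\,\Gamma\,[H]\,E$. Finally $\rho^{-k}\|v_k\|\le[1/F]\,\Gamma$, and (16) completes the proof. ∎

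*Proof of Theorem 1.*

*Step 1: the solution.* Let $S$ be the function in (a) and put $g=\varphi-A$. Since $y^0\in(A+N_C)(x^0)$, we have $S(y^0)=x^0$. Let $\widetilde S$ be the composition of $S$ with the projection onto $\mathbb B_{a/\kappa}(y^0)$. It is $\kappa$-Lipschitz on $\mathbb R^n$ and takes values in $C\cap\mathbb B_a(x^0)$. Hence $G=g\circ\widetilde S$ is $\alpha$-Lipschitz on $\mathbb R^n$, and

$$(1-\alpha)\|y-y'\|\le\|(y+G(y))-(y'+G(y'))\|\qquad\text{for all }y,y'. \tag{19}$$

Note that $y^0+G(y^0)=z^0$. Let $\bar y$ be the fixed point of the contraction $-G$. By (19) and (c), $\|\bar y-y^0\|\le\|z^0\|/(1-\alpha)\le a/\kappa$. Therefore $\bar x=S(\bar y)$ lies in $\mathbb B_a(x^0)$ and solves (1).

If $x'\in\mathbb B_a(x^0)$ is any solution, then $y'=-g(x')$ belongs to $(A+N_C)(x')$, and $\|y'-y^0\|\le\|z^0\|+\delta a\le a/\kappa$. Thus $x'=S(y')$ and $y'=-G(y')$. It follows that $y'=\bar y$ and $x'=\bar x$.

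*Step 2: a candidate for the next iterate.* The inclusion (4) says that $y^{k+1}\in(A+N_C)(x^{k+1})$, where

$$y^{k+1}=h^k+r^k-g(x^k)-B^k(x^{k+1}-x^k). \tag{20}$$

Assume inductively that the first $k$ steps have been taken, with $y^j\in\mathbb B_{a/\kappa}(y^0)$ and $x^j=S(y^j)$ for $j\le k$. Let $r^k$ be admissible. The map

$$y\mapsto h^k+r^k-g(x^k)-B^k(\widetilde S(y)-x^k)$$

is a $\beta$-contraction. Let $y^{k+1}$ be its fixed point, put $x^{k+1}=\widetilde S(y^{k+1})$, and define $\gamma^k$ and $z^{k+1}$ by (5).

For $j\le k$ let $u_j,v_j$ be as in Lemma 2, and put $b_j=B^j(x^{j+1}-x^j)$. Then $\|b_j\|\le\beta\|v_j\|$ and $\gamma^j=u_j-b_j$. By (5), (7) and (20),

$$y^{j+1}+G(y^{j+1})=z^{j+1}=\theta_{j+1}z^0+\sum_{i=0}^jq_i\gamma^{j-i}+r^j. \tag{21}$$

Thus $u_j+v_j=z^{j+1}-z^j$. Since $q_i-q_{i-1}=-p_i$, this is the recursion (17) with

$$e_j=(\theta_{j+1}-\theta_j)z^0+r^j-r^{j-1},\qquad r^{-1}=0.$$

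*Step 3: the residual estimate.* By (6) and (13),

$$\sum_{i\ge0}q_i\rho^{-i}=\sum_{j\ge1}p_j\frac{\rho^{-j}-1}{\rho^{-1}-1}=\frac{\rho(1-\alpha)}{(1-\rho)(\alpha+\beta)}.$$

Use $\|\gamma^j\|\le(\alpha+\beta)\|v_j\|$ in (21), and apply Lemma 3 at each index $j\le k$. This gives

$$\|z^{k+1}-\theta_{k+1}z^0\|\le\|r^k\|+(1-\alpha)\Lambda\sum_{j=0}^k\rho^{k+1-j}\|e_j\|.$$

Schwarz's lemma applied to $\alpha\psi$ gives $\rho\ge\alpha$. Together with $p_1\le1$, this implies $(1-\alpha)\Lambda\ge1$. Define

$$\Delta_k=\sum_{j<k}\rho^{k-1-j}\big((\theta_j-\theta_{j+1})\|z^0\|+2\|r^j\|\big).$$

Inserting the formula for $e_j$, we obtain

$$\|z^{k+1}-\theta_{k+1}z^0\|\le(1-\alpha)\Lambda\Delta_{k+1}. \tag{22}$$

*Step 4: closing the induction.* By (19) and (22),

$$\|y^{k+1}-y^0\|\le\frac{\|z^0\|}{1-\alpha}+\Lambda\Delta_{k+1}.$$

If $a<\infty$, then $(1-\rho)\Delta_{k+1}\le\|z^0\|/m+2\zeta^0(\sigma(x^0)+la)$, so (8) gives $y^{k+1}\in\mathbb B_{a/\kappa}(y^0)$. For $a=\infty$ this inclusion is trivial. Hence $x^{k+1}=S(y^{k+1})$, and $x^{k+1}$ solves (4).

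Let $x'\in\mathbb B_a(x^0)$ also solve (4) with the same $r^k$, and let $y'$ be the corresponding vector (20). Then $\|y'-y^{k+1}\|\le\mu\|x'-x^{k+1}\|\le2a/\kappa$. So $y'\in\mathbb B_{3a/\kappa}(y^0)$ and $x'=S(y')$. It follows that $\|x'-x^{k+1}\|\le\beta\|x'-x^{k+1}\|$, that is, $x'=x^{k+1}$. The induction is complete.

*Step 5: convergence.* For $k\ge m$ we have $\theta_k=0$. By (19) and (22),

$$\|x^k-\bar x\|\le\kappa\|y^k-\bar y\|\le\frac\kappa{1-\alpha}\|z^k\|\le\kappa\Lambda\Delta_k,$$

which implies (9). Moreover, for $k\ge m$,

$$\Delta_{k+1}=\rho\Delta_k+2\|r^k\|\le(\rho+2l\kappa\Lambda\zeta^k)\Delta_k+2\zeta^k\sigma(\bar x).$$

Since $\zeta^k\to0$ and $\rho<1$, we get $\Delta_k\to0$. If $\sigma(\bar x)=0$, then

$$\Delta_k\le\Delta_m\prod_{j=m}^{k-1}(\rho+2l\kappa\Lambda\zeta^j).$$

This gives the last two assertions. ∎

### Proof of Theorem 2

*A model problem.* Let $Q$ be a real polynomial of degree at most $k$ with $Q(1)=1$. The function $w^kQ(1/\psi(w))$ is holomorphic near $\overline{\mathbb D}$ and equals $\rho^k$ at $w=\rho$. Let $\lambda$ be the image under $\psi$ of the Poisson measure of the point $\rho$. Subharmonicity of the squared modulus gives

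$$\int_{\partial\Omega}|Q(1/\xi)|^2\,d\lambda(\xi)\ge\rho^{2k}. \tag{23}$$

The left side depends on $\lambda$ only through the integrals of $\operatorname{Re}(\xi^{-i}\bar\xi^{-j})$ for $0\le i,j\le k$. By Carathéodory's theorem, we may replace $\lambda$, for all such $Q$ at once, by a probability measure with weights $\lambda_i$ at points $\xi_1,\dots,\xi_d\in\partial\Omega$, where $d\le(k+1)^2+1$.

On $\mathbb C^d=\mathbb R^{2d}$ define

$$J_0=\operatorname{diag}\Big(1-\alpha\frac{\bar\xi_i}{|\xi_i|}\Big),\qquad M_0=\operatorname{diag}\Big(1-\beta\frac{1-\bar\xi_i}{|1-\xi_i|}\Big),\qquad x_*=(\sqrt{\lambda_i})_{i=1}^d,$$

and put $\varphi_0(x)=J_0(x-x_*)$. Then $\|J_0-I\|=\alpha$, $\|M_0-I\|=\beta$ and $\|x_*\|=1$. Since $\xi_i\in\partial\Omega$, we have $\xi_i(J_0)_{ii}+(1-\xi_i)(M_0)_{ii}=0$. Hence $T:=I-M_0^{-1}J_0=\operatorname{diag}(1/\xi_i)$.

Let $X_j$ be the subspace of vectors $x_*-Q(T)x_*$, where $Q$ is real, $\deg Q\le j$ and $Q(1)=1$. At such a vector $x$ we have $M_0^{-1}\varphi_0(x)=-(I-T)Q(T)x_*$. Together with (23), this gives

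$$\varphi_0(X_j)\subset M_0X_{j+1},\qquad \operatorname{dist}(x_*,X_k)\ge\rho^k. \tag{24}$$

Now write $\mathbb R^n=\mathbb R^{2d}\oplus Z$ with $\dim Z>k+k'+1$. Extend $J_0$ and $M_0$ by the identity on $Z$, and add $Z$ to every $X_j$. Then (24) remains true, and $Z\subset X_j\cap M_0X_j$.

*Hiding the model.* We take

$$\varphi(x)=V_2^T\varphi_0(V_1x),\qquad M=V_2^TM_0V_1,\qquad A=V_2^TV_1,$$

with orthogonal matrices $V_1,V_2$ constructed during the run. After $j$ evaluations of $\varphi$, they are partially defined linear isometries:

- $V_1$ is defined on the span of the past arguments of $\varphi$ and $M$ and the past values of $M^{-1}$. Its range lies in $X_j$.
- $V_2$ is defined on the span of the past values of $\varphi$ and $M$ and the past arguments of $M^{-1}$. Its range lies in $M_0X_j$.

If a new argument lies outside the domain of the relevant isometry, send its new orthogonal direction to a unit vector of $Z$ orthogonal to the present range. Such a vector exists because each call raises each dimension by at most one.

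Next compute the answer in the model. It lies in $M_0X_{j+1}$, $M_0X_j$ or $X_j$, according as the call is to $\varphi$, $M$ or $M^{-1}$. If it lies outside the range of the other isometry, extend that isometry by mapping a unit vector orthogonal to its domain onto the new orthogonal direction. Return the preimage of the answer. Both properties above are preserved.

At the end, treat $\hat x$ as one more argument of $V_1$, and extend $V_1,V_2$ to orthogonal matrices. All answers agree with the resulting problem. Its solution is $\bar x=V_1^Tx_*$, while $V_1\hat x\in X_k$. By (24), $\|\hat x-\bar x\|\ge\rho^k$. ∎

### Proof of Theorem 3

Put $\vartheta_1=\arcsin\alpha$, $\vartheta_2=\arcsin\beta$ and $\vartheta=\min\{\vartheta_1+\vartheta_2,\pi/2\}$. Then $\tau=\sin\vartheta$, and $\vartheta<\pi/2$ exactly when $\alpha^2+\beta^2<1$.

(i) Expanding $\cos\vartheta_1=\cos(\vartheta-\vartheta_2)$ gives $\lambda:=1-q=\cos\vartheta\cos\vartheta_2/\cos\vartheta_1>0$. Let $g=\varphi-A$ and $y^k=z^k-g(x^k)$, so that $y^k\in(A+N_C)(x^k)$. Fix $k$ and put

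$$v=y^{k+1}-y^k,\qquad u=g(x^{k+1})-g(x^k),\qquad z=z^k-r^k/\lambda.$$

Then $\|x^{k+1}-x^k\|\le\kappa\|v\|$, and (3) gives $\|u\|\le\alpha\|v\|$. By (20), $v+\lambda z=-B^k(x^{k+1}-x^k)$, so $\|v+\lambda z\|\le\beta\|v\|$. Insert this bound in the identity

$$\|z+v\|^2=\lambda^{-1}\|v+\lambda z\|^2+q\|z\|^2-(\lambda^{-1}-1)\|v\|^2.$$

The result is $\|z+v\|^2+c\|v\|^2\le q\|z\|^2$, where $c=(1-\beta^2)/\lambda-1=\alpha\beta/\cos\vartheta$. By the Cauchy–Schwarz inequality,

$$(\|z+v\|+\alpha\|v\|)^2\le q(1+\alpha^2/c)\|z\|^2=\tau^2\|z\|^2.$$

The equality uses $\beta+\alpha\cos\vartheta=\tau\cos\vartheta_1$. Since $z^{k+1}=z+v+u+r^k/\lambda$, inequality (11) follows.

The bound on $\|v+\lambda z\|$ also gives

$$\|x^{k+1}-x^k\|\le\frac{\kappa}{1-\beta}\big(\lambda\|z^k\|+\|r^k\|\big).$$

If the errors are summable, so are the residuals by (11), and hence so are the step lengths. The limit solves (1) because $\varphi$ is continuous and $N_C$ has closed graph. Summing a geometric series gives the estimate for exact steps.

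(ii) Choose $\varphi(x^0)=z^0\neq0$ and define $\varphi$ at the iterates one at a time. Here $z^k=\varphi(x^k)$, and the step $v=x^{k+1}-x^k$ solves $(I+B^k)v=s$, where $s=h^k-z^k$. If $s=0$, take $B^k=0$. The iterate and the residual then do not change.

Otherwise choose a unit vector $e$ orthogonal to $s$ and $z^k$, and set

$$v=s+\|s\|\tan\vartheta_2\,e,\qquad B^k=\frac{(s-v)v^T}{\|v\|^2}.$$

Then $(I+B^k)v=s$ and $\|B^k\|=\beta$. In $\mathbb R^4$ there are infinitely many such $e$, so we can make $x^{k+1}$ different from all earlier iterates. Put

$$e'=\cos\vartheta\,\frac s{\|s\|}+\sin\vartheta\,e,\qquad\varphi(x^{k+1})=z^k+\langle v,e'\rangle e'.$$

The angle between $v$ and $e'$ is $\vartheta-\vartheta_2\le\vartheta_1$. Hence $\|\langle v,e'\rangle e'-v\|\le\alpha\|v\|$, which is (3). Moreover,

$$\|z^{k+1}\|^2\ge\|z^k\|^2-\langle z^k,e'\rangle^2\ge\sin^2\vartheta\,\|z^k\|^2.$$

After $\bar k$ steps, extend $\varphi$ to $\mathbb R^4$ by polynomial interpolation. ∎

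### Proof of Proposition 1

By (14), on $\partial\Omega$,

$$W(\xi)=|\xi|\,|\xi-1|\left(\alpha\frac\xi{|\xi|}+\beta\frac{\xi-1}{|\xi-1|}\right).$$

This is an outward normal to $\partial\Omega$. For $|w|=1$, the vector $w\psi'(w)$ is also an outward normal at $\psi(w)$, and $(w-\rho)(1-\rho w)/w=|1-\rho w|^2$. Hence

$$\frac{w(w-\rho)(1-\rho w)\psi'(w)^2}{\psi(w)(\psi(w)-1)R(\psi(w))}$$

is positive on the unit circle. Its singularities at $0$ and $\rho$ are removable, so it is holomorphic near $\overline{\mathbb D}$. It is therefore a positive constant $\lambda$.

Substituting $w=\rho s$ gives (12) with the factor $\lambda$ on the right. Comparing the coefficients of $s$ gives $\lambda=p_1/(1-\beta^2)$. For $j\ge2$, comparing the coefficients of $s^j$ expresses $(2j-1)p_1p_j$ through $p_1,\dots,p_{j-1}$.

Finally, separate variables in (12). The integral of $|s(1-s)(1-\rho^2s)|^{-1/2}$ is $2K(\rho)$ over $[0,1]$ and $2K(\sqrt{1-\rho^2})$ over $[1,\rho^{-2}]$. The substitution $s\mapsto1/(\rho^2s)$ shows that $[1,\rho^{-1}]$ carries half of the latter. Since $P(0)=0$, $P(1)=1$ and $P(1/\rho)=\psi(1)$, we obtain

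$$I_1=2\sqrt\lambda\,K(\rho),\qquad I_2=\sqrt\lambda\,K(\sqrt{1-\rho^2}).$$

Both formulas of the proposition follow. ∎
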